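# Orienting Edges in Deep Partially Observed Linear Non-Gaussian Acyclic Models: Exact Sample Costs and the Value of One Measured Descendant

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for partially observed linear non-Gaussian acyclic models reach a latent variable through measured surrogates, which may lie many levels below it. Identifiability does not depend on this distance, but the required sample size does. We ask what each edge costs in samples, and whether measured variables located among deep latent ones change that cost. We show that a bounded hierarchy of atomic units affects the cost through one matrix, computed from second moments, for any almost everywhere continuous noise densities with finite moments. When its eigenvalues have order $\gamma$, separating two models above the hierarchy takes $\Theta(\gamma^{-k})$ samples for an explicit integer $k$. We then give a graphical criterion for $k$. An isolated edge between latent variables has $k=r$, where $r\ge3$ is the first order at which the noise cumulants are non-Gaussian. For almost all coefficients, one directly attached measured variable lowers this to $k\le2$ for every edge touching its ancestors, however many they are and however large $r$ is. A measured common cause gives no such saving.

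## 1 Introduction

Non-Gaussian noise makes the directions of a linear causal model identifiable (Shimizu et al., 2006). This principle has been extended to latent variables with measured children (Xie et al., 2020) and to latent hierarchies (Xie et al., 2022). The partially observed model PO-LiNGAM of Jin et al. (2024) also lets measured variables occur anywhere in the graph. Their algorithm groups variables into *atomic units*, each latent unit having sufficiently many *pure children*, and represents a latent unit by a few measured descendants.

These guarantees concern exact distributions. The effect of depth on sample size has mainly been studied for undirected trees. For Gaussian trees, Mossel, Roch & Sly (2013) proved that polylogarithmically many samples recover the topology above the Kesten–Stigum threshold, and that polynomially many are needed below it. Their model carries no information about direction. Moreover, lower bounds for Gaussian noise need not transfer to other noise, since nonlinear statistics can exploit, for example, a jump in a density.

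In this paper, we ask a question raised by the mixing of measured and latent variables in PO-LiNGAM. *Which edges are expensive to orient, and how much does one measured variable at the top of a deep hierarchy help?* We make two contributions.

a.) We determine, up to constants independent of depth, the number of samples needed to separate two models observed through a hierarchy (Theorem 1 and Corollary 1). The hierarchy may contain overlapping units, triangles and measured parents. Its noise densities may be discontinuous or unbounded.

b.) We characterize, for almost all coefficients, the edges whose cost is at most quadratic, and find the exact exponent of the others when their noises share a first non-Gaussian order (Theorem 2). An explicit estimator recovers the graph above a measured variable at the quadratic cost (Proposition 1).

The hierarchy is given to the learner throughout. This strengthens the lower bounds, while the upper bounds exclude the cost of learning it.

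## 2 Deep Partially Observed Linear Non-Gaussian Acyclic Model

### 2.1 Model Definition

We split the variables into a fixed *core*, whose edges we want to orient, and a *body* $\mathbf B$ of arbitrary size. No edge points from the body to the core. The core is $\mathbf V_0=(\mathbf X,\mathbf L)$, where $\mathbf X$ is measured and possibly empty, and $\mathbf L\in\mathbb R^m$ is latent. All noises are independent, have mean zero and variance one, and have finite moments of every order.

**Definition 1** (Core model). *Fix a partition of the core into units, with each measured variable forming its own unit. A core model $P$ consists of a DAG $\mathcal G$ on the units and equations*
$$\mathcal U_i=\sum_{j\in \mathrm{Pa}(i)}\Theta_{ij}\,\mathcal U_j+T_i\,\varepsilon_{\mathcal U_i},$$
*with invertible $T_i$ and non-Gaussian noises. We require faithfulness: the partial covariance of two units given a set of other units vanishes exactly when they are d-separated.*

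The matrix $T_i$ absorbs edges inside a unit and its choice of basis. We write $\mathbf V_0=M\varepsilon$.

Each body variable satisfies $V_v=\sum_w b_{vw}V_w+\varepsilon_v$. Its noise law belongs to a fixed finite family $\mathcal F$ of laws with almost everywhere continuous densities. Standardized uniform, exponential and squared exponential noises all qualify. We observe $(\mathbf X,\mathbf Y)$, where $\mathbf Y$ collects the measured body variables. Solving the equations gives
$$\mathbf Y=\Lambda_0\mathbf X+\Lambda\mathbf L+A\varepsilon_{\mathbf B}.$$
The matrix $A$ contains a unitriangular submatrix of full row size, so $\Omega=AA^{\mathsf T}$ is invertible.

**Definition 2** (Strength and pooled surrogate). *The strength of the body is $\Gamma=\Lambda^{\mathsf T}\Omega^{-1}\Lambda$. The pooled surrogate of $\mathbf L$ is its generalized least squares estimate*
$$\mathbf S=\Gamma^{-1}\Lambda^{\mathsf T}\Omega^{-1}(\mathbf Y-\Lambda_0\mathbf X)=\mathbf L+\Gamma^{-1/2}\zeta .$$

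Here $\zeta$ is linear in $\varepsilon_{\mathbf B}$ and has identity covariance. The following condition makes $\Gamma$ invertible.

### 2.2 Graphical Condition for the Body: Formulation

A *body edge* is an edge pointing into $\mathbf B$.

**Bounded Hierarchy Condition**: *There are a constant $\Delta\ge2$ and nonnegative integer heights $h(v)$, zero exactly on the measured variables, such that:*

*a.) Each variable is the head of at most $\Delta$ body edges and the tail of at most $\Delta$, and $|b_{vw}|\le\Delta$.*

*b.) Every body edge $w\to v$ has $h(w)-h(v)\le\Delta$.*

*c.) For every latent variable $w$ there are a set $\mathcal U\ni w$ and a disjoint set $\mathcal C\subseteq\mathbf B$ of children of $w$. Members of $\mathcal C$ have height below $h(w)$ and all their parents in $\mathcal U\cup\mathcal C$. The coefficient matrix satisfies $|b_{\mathcal C\mathcal U}u|\ge|u|/\Delta$ for all $u$.*

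Part c.) is a quantitative pure-child requirement, with $\mathcal U$ playing the role of an atomic unit. These sets may overlap. By part b.), a measured child of a very high latent variable must be placed in the core.

**Example 1.** *Give each latent core variable its own complete $\nu$-ary tree of depth $\ell$, with $\nu\ge2$, coefficient $\rho\in(0,1)$ on every edge, and measured leaves. The condition holds with $\Delta=\max(\nu,1/\rho)$ at every depth.*

We assume the condition from now on. Constants may depend on $\Delta$, $\mathcal F$, the core laws and the moment orders involved. They do not otherwise depend on the body.

## 3 Sample Cost of Edge Orientation

### 3.1 Separating two core models

**Definition 3** (Separation order). *Let $P,Q$ be laws of the core with finite moments. If their $\mathbf X$-marginals differ, set $k(P,Q)=0$. Otherwise put*
$$\mu_j(\mathbf X)=\mathbb E_P[\mathbf L^{\otimes j}\mid\mathbf X]-\mathbb E_Q[\mathbf L^{\otimes j}\mid\mathbf X],$$
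*and let $k(P,Q)$ be the least $j\geq 1$ with $\mu_j\neq0$, or $\infty$ if there is none.*

Attach the same body to $P$ and $Q$. Let $H^2=\int(\sqrt p-\sqrt q)^2$ be the squared Hellinger distance between the resulting laws of $(\mathbf X,\mathbf Y)$. Let $N^*(P,Q)$ be the least number of independent samples with which some test has error probabilities summing to at most $1/4$.

**Theorem 1** (Information passed by the body). *Suppose that $P$ and $Q$ have the same $\mathbf X$-marginal, and put $I_j=\mathbb E|(\Gamma^{1/2})^{\otimes j}\mu_j(\mathbf X)|^2$. For every integer $K\ge1$,*
$$c\sum_{j=1}^{K-1}I_j\;\le\;H^2\;\le\;C\Big(\sum_{j=1}^{K-1}I_j+\|\Gamma\|^K\Big).$$

**Corollary 1** (Sample cost). *If $k=k(P,Q)$ is finite, then*
$$c\,\lambda_{\max}(\Gamma)^{-k}\le N^*(P,Q)\le C\,\lambda_{\min}(\Gamma)^{-k}.$$
*In particular, $N^*(P,Q)\asymp\gamma^{-k}$ when all eigenvalues of $\Gamma$ have order $\gamma$.*

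The lower bound holds for all tests. Each latent factor in a moment costs $1/\gamma$, while functions of $\mathbf X$ affect only the constant.

### 3.2 Reading the cost from the graph

**Definition 4** (Exponent of an edge). *For an edge $e$ of a core model $P$, let $k_P(e)$ be the supremum of $k(P,Q)$ over core models $Q$ in which $e$ is absent or reversed.*

Suppose that $k_P(e)$ is finite and the eigenvalues of $\Gamma$ have order $\gamma$. Then each such alternative can be rejected with $O(\gamma^{-k_P(e)})$ samples, and some alternative needs that many.

**Definition 5** (Anchored units and settled edges). *A core unit is anchored if it is measured or has a directed path to a variable in $\mathbf X$. An edge is settled if it occurs in every DAG that is Markov equivalent to $\mathcal G$ and gives each anchored unit the same parents as $\mathcal G$. Other edges are free.*

Every edge with an anchored endpoint is settled, since Markov equivalent DAGs share their skeleton.

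**Example 2.** *In $L_1\to L_2\to X$, both edges are settled. In the triangle $X\to L_1\to L_2$, $X\to L_2$, the edge $L_1\to L_2$ is free.*

Let $a_v$ be the vector of total effects of the core noise $\varepsilon_v$ on $\mathbf X$, and let $\kappa_r$ denote the $r$-th cumulant. The *signature* of $\varepsilon_v$ is the sequence of polynomials
$$s\mapsto\kappa_r(\varepsilon_v)(a_v^{\mathsf T}s)^{r-2},\qquad r\ge3 .$$
We say that $P$ has *no ties* if the noises of anchored units have nonzero, pairwise distinct signatures. For any fixed non-Gaussian noise laws, this holds for almost all coefficients (Appendix C.3).

**Theorem 2** (Exponents of edges). *Let $e$ be an edge of a core model $P$.*

*a.) If $e$ has a measured endpoint, then $k_P(e)\le2$.*

*b.) If $P$ has no ties, then $k_P(e)\le2$ if and only if $e$ is settled.*

*c.) Let $e$ be free and $r\ge3$. If all noises of unanchored units have zero cumulants of orders $3,\dots,r-1$, then $k_P(e)\ge r$. If their $r$-th cumulants are also all nonzero and $P$ has no ties, then $k_P(e)=r$.*

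Part a.) needs no assumption on ties. Deciding whether a measured variable is a cause or an effect of an adjacent latent unit is therefore never more than quadratic in $1/\gamma$. The exponent 2 is attained in both a.) and b.), as Section 4 shows.

### 3.3 Recovering the anchored graph

The anchored graph can also be recovered without candidate core models. Choose $r\ge3$ and $s$ so that the numbers $\kappa_r(\varepsilon_v)(a_v^{\mathsf T}s)^{r-2}$ are nonzero and distinct over the anchored noises. If these noises are skewed, $r=3$ works for almost all $s$ and coefficients. For $N$ samples, put $\tau=N^{-1/2}/\lambda_{\min}(\Gamma)$.

**Algorithm 1**: Recovering the anchored graph

1. Form $\tilde{\mathbf V}=(\mathbf X,\mathbf S)$. Let $\hat\Sigma$ be its sample covariance minus $\mathrm{diag}(0,\Gamma^{-1})$.
2. Let $\hat\Psi$ be the plug-in estimate of the order-$r$ cumulant matrix $\mathrm{cum}(\tilde{\mathbf V},\tilde{\mathbf V},s^{\mathsf T}\mathbf X,\dots,s^{\mathsf T}\mathbf X)$.
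3. Keep the normalized eigenvectors of $\hat\Sigma^{-1}\hat\Psi$ whose eigenvalues exceed $\sqrt\tau$ in modulus. Set their entries of modulus below $\sqrt\tau$ to zero.
4. Find a unit $\mathcal U$ on which exactly $|\mathcal U|$ of the remaining vectors are nonzero. Declare the other units met by those vectors to be its parents, and delete those vectors. Repeat until none remain.

**Proposition 1** (Recovery at quadratic cost). *As $N\lambda_{\min}(\Gamma)^2\to\infty$, Algorithm 1 returns the anchored units and their DAG with probability tending to one, uniformly over bodies.*

## 4 Worked Cases

For the trees of Example 1,
$$\Gamma=\gamma I,\qquad \gamma^{-1}=\sum_{j=1}^{\ell}(\nu\rho^2)^{-j}.\tag{1}$$
An edge of exponent $k\ge1$ therefore costs
$$\Theta(1)\ \text{ if }\nu\rho^2>1,\qquad\Theta(\ell^k)\ \text{ if }\nu\rho^2=1,\qquad\Theta\big((\nu\rho^2)^{-k\ell}\big)\ \text{ if }\nu\rho^2<1.$$
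A test that reads a fixed, bounded, nonempty set of leaves in each tree needs $\Theta(\rho^{-2k\ell})$ samples in all three regimes. The measured surrogate sets of Jin et al. (2024) are sets of this kind.

Table 1 takes $\nu=2$ and $\rho=1/2$, with $n=2^\ell$ leaves per tree. In Cases 4 and 5, both latent noises first deviate from Gaussian cumulants at order $r$. The entries are proved in Appendix C.5.

Table 1: Sample cost of one edge, up to constants.

| Case | Core | Edge | All leaves | Boundedly many leaves |
|---|---|---|---|---|
| 1 | $L\to X$, no ties | $L\to X$ | $n$ | $n^2$ |
| 2 | $X=L+\varepsilon$, with $L,\varepsilon$ i.i.d. | $L\to X$ | $n^2$ | $n^4$ |
| 3 | $L_1\to L_2\to X$, unit coefficients, gamma noises of distinct shapes | $L_1\to L_2$ | $n^2$ | $n^4$ |
| 4 | $L_1\to L_2$ | $L_1\to L_2$ | $n^r$ | $n^{2r}$ |
| 5 | $X\to L_1\to L_2$, $X\to L_2$ | $L_1\to L_2$ | $n^r$ | $n^{2r}$ |

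With uniform noise, Case 4 needs order $n^4$ samples of its $2n$ measured variables. Measuring one more direct child of $L_2$, with a generic coefficient, reduces this to $O(n^2)$. Measuring a common cause leaves it at $n^4$.

## 5 Conclusions and Future Work

Edges that are equally identifiable in PO-LiNGAM can have sample costs with arbitrarily different exponents. In the absence of ties, the edges of at most quadratic cost are exactly those fixed by Markov equivalence and the parent sets of anchored units. We have not determined which of the exponents $0,1,2$ each settled edge takes, and Cases 1 and 2 show that this depends on more than the graph. Other open directions are to learn the body at the same time and to let the core grow.

## A Related Work

1.) *Latent causal structure.* Adams, Hansen & Zhang (2021) give graphical conditions for identifiability of partially observed linear models. Xie et al. (2020; 2022) and Jin et al. (2024) give discovery procedures based on pure children. To our knowledge, sharp depth-dependent costs of orientation were not known for these models.

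2.) *Reconstruction on trees.* The threshold $\nu\rho^2=1$ goes back to Kesten & Stigum (1966). Evans et al. (2000) bound information by effective conductance, of which $\Gamma$ is an analogue. Mossel, Roch & Sly (2013) is the closest work on sample size and uses pooled linear estimates. Some non-Gaussian channels beat the threshold (Mossel, 2001). Theorem 1 shows that our linear channels never do, gives the decay rate at every moment order, and applies beyond trees.

3.) *Moment matching.* Under strong additive Gaussian noise, the first differing moment is known to determine the sample size (Abbe, Pereira & Singer, 2018; Bandeira, Niles-Weed & Rigollet, 2020). We extend this principle to the noise accumulated in a hierarchy. The proof borrows two standard ideas: splitting off a smooth component of a law (Nummelin, 1978), and controlling exceptional sites by subcritical percolation (van den Berg & Maes, 1994).

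4.) *Cumulants and conditional moments.* Diagonalizing cumulant matrices is classical in independent component analysis (Cardoso & Souloumiac, 1993). Hoyer et al. (2008) describe equivalence classes when some noises are Gaussian, and our unanchored noises behave similarly up to order two. Mesters et al. (2026) orient edges between measured variables through conditional means.

## B When the Assumptions Are Violated

(i) *Noise without a density.* In Example 1, take noises $\pm1$, $\rho<1/2$ and $|L|\le1$. Every variable has modulus at most $1/(1-\rho)$, so the sign of a body variable equals its noise. One leaf then determines $L$ at any depth, even when $\gamma\to0$.

(ii) *No uniform constant $\Delta$.* Give $L$ a total of $n$ measured children with coefficient $n^{-3/4}$ and uniform noise. Then $\Gamma=n^{-1/2}\to0$, yet the rescaled midrange of the children estimates $L$ with error $O_P(n^{-1/4})$.

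## C Proofs

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. We use the standard relation $N^*\asymp1/H^2$ and the following consequence of the Marcinkiewicz–Zygmund inequality. For independent centered $\xi_i$ and $p\ge2$,
$$\Big\|\sum_i c_i\xi_i\Big\|_p\le C_p\,|c|\max_i\|\xi_i\|_p.\tag{2}$$

### C.1 Four lemmas

We first express a shift of $\mathbf L$ as a small shift of the body noises. We then move that shift onto noises that are conditionally smooth.

For a real function $x$ on the variables, put $(\nabla x)_v=\sum_wb_{vw}x_w-x_v$ for $v\in\mathbf B$. Call $x$ *admissible for $u\in\mathbb R^m$* if it equals $u$ on $\mathbf L$ and vanishes on all measured variables. By part a.) of the condition, the adjacency matrix of the body edges has operator norm at most $\Delta$, and their coefficient matrix has norm at most $\Delta^2$.

**Lemma 1.** *Every admissible $x$ satisfies $A\nabla x=\Lambda u$, and*
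$$u^{\mathsf T}\Gamma u=\min_{x\text{ admissible}}|\nabla x|^2 .$$
*The minimizer is unique and linear in $u$. With $C_0=4\Delta^4$, every admissible $x$ satisfies*
$$\Big(\sum_{h(w)\le j}x_w^2\Big)^{1/2}\le C_0^{\,j}\,|\nabla x|.\tag{3}$$
*Moreover, $0\prec\Gamma\preceq\Delta^4I$.*

*Proof.* Fix $x_{\mathbf L}=u$ and $x_{\mathbf X}=0$. By acyclicity, $x_{\mathbf B}\mapsto d=\nabla x$ is a bijection, and $x_{\mathbf Y}=\Lambda u-Ad$. Admissibility thus means $Ad=\Lambda u$. The unique shortest solution is $A^{\mathsf T}\Omega^{-1}\Lambda u$, of squared norm $u^{\mathsf T}\Gamma u$.

For latent $w$, take $\mathcal U,\mathcal C$ from part c.). Since $b_{\mathcal C\mathcal U}x_{\mathcal U}=d_{\mathcal C}+(I-b_{\mathcal C\mathcal C})x_{\mathcal C}$,
$$|x_w|\le2\Delta^3\sum_{v\in\mathcal C}(|d_v|+|x_v|).$$
The left side $n_j$ of (3) therefore satisfies $n_0=0$ and $n_j\le2\Delta^4(|d|+n_{j-1})$. This proves (3), which implies $\Gamma\succ0$. Taking $x=0$ outside $\mathbf L$ gives $\Gamma\preceq\Delta^4I$. $\square$

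**Lemma 2.** *Fix $K\ge1$. Mark each body variable* rigid *independently with probability $\pi$, where $\pi=\pi(K,\Delta)>0$ is sufficiently small. There are an event $F$ and a linear map $d':\mathbb R^m\to\mathbb R^{\mathbf B}$, both determined by the marks, such that*
$$\Pr(F)\le m\|\Gamma\|^K,\qquad\mathbb E|d'(u)|^{2K}\le C(u^{\mathsf T}\Gamma u)^K .$$
*The vector $d'(u)$ vanishes on rigid coordinates, and $Ad'(u)=\Lambda u$ outside $F$.*

*Proof.* Call $w$ *blocked* if there is a path $w\to v_1\to\dots\to v_j$, $j\ge1$, with all $v_i$ rigid and $v_j$ measured. By part b.), $j\ge h(w)/\Delta$. A union bound over initial segments gives
$$\Pr(w\text{ blocked})\le\theta^{h(w)},\qquad\theta=(\Delta\pi)^{1/\Delta}.$$
Put $p=2K$. Choose $\pi$ so that $\Delta^2\pi^{1/(2p)}\le\frac12$ and $C_0\theta^{1/(2p)}\le\frac12$.

Let $F$ be the event that some variable in $\mathbf L$ is blocked. For $w\in\mathbf L$, inequality (3) applied to the corresponding coordinate vector gives $1\le C_0^{2h(w)}\|\Gamma\|$. Since $\theta\le C_0^{-2K}$, we get $\Pr(F)\le m\|\Gamma\|^K$.

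Let $x$ be the minimizer for $u$, and $d=\nabla x$. Set $z=x$ on the core, and define $z$ on the body in topological order by
$$z_v=\begin{cases}\sum_wb_{vw}z_w&v\text{ rigid},\\0&v\text{ blocked and not rigid},\\x_v&\text{otherwise.}\end{cases}$$
Then $d'(u)=\nabla z$ is linear in $u$ and vanishes on rigid coordinates.

If a rigid variable is blocked or measured, all its parents are blocked. Outside $F$, induction in topological order therefore shows that $z$ vanishes on all blocked variables and all measured variables. So $z$ is admissible and $Ad'(u)=\Lambda u$.

It remains to bound $e=z-x$, which is zero on the core. A rigid $v$ has $e_v=d_v+\sum_wb_{vw}e_w$. Any other body variable has $e_v=-x_v\mathbf 1\{v\text{ blocked}\}$. With $f_v=|d_v|+|x_v|\mathbf 1\{v\text{ blocked}\}$, iteration over paths in $\mathbf B$ gives
$$|e_v|\le\sum_{j\ge0}\Delta^j\sum_{v_0\to\dots\to v_j=v}\mathbf 1\{v_1,\dots,v_j\text{ rigid}\}\,f_{v_0}.$$
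Put $g_v=\|f_v\|_{2p}$. By Cauchy–Schwarz, each inner summand has $L^p$ norm at most $\pi^{j/(2p)}g_{v_0}$. Minkowski's inequality and the adjacency bound yield
$$\big\||e|\big\|_p\le\Big(\sum_v\|e_v\|_p^2\Big)^{1/2}\le\sum_{j\ge0}\big(\Delta^2\pi^{1/(2p)}\big)^j|g|\le2|g|.$$
Grouping variables by height and using (3),
$$|g|\le|d|+\sum_{j\ge1}\theta^{j/(2p)}C_0^{\,j}|d|\le2|d|.$$
Finally, $|d'(u)|\le|d|+(1+\Delta^2)|e|$ and $|d|^2=u^{\mathsf T}\Gamma u$. $\square$

Let $\varphi(w)$ be proportional to $\exp(-1/(1-w^2))$ on $(-1,1)$ and zero elsewhere, with $\int\varphi^2=1$. Under the density $\varphi^2$, every derivative of $\log\varphi$ has finite moments of all orders.

**Lemma 3.** *For each $\pi\in(0,1)$ there is $\sigma>0$ such that every law in $\mathcal F$ is the law of $\xi+\sigma(1-R)W$. Here $R$ is Bernoulli$(\pi)$, and $W$ has density $\varphi^2$ and is independent of $(\xi,R)$.*

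*Proof.* For a density $f$ in the family, put $f_\sigma(y)=\inf_{|z-y|<\sigma}f(z)$. This function is upper semicontinuous and increases to $f$ almost everywhere as $\sigma\downarrow0$. Choose $\sigma$ so that its mass is at least $1-\pi$ for every $f$ in the family.

Scale $f_\sigma$ to a function $\tilde f$ of mass $1-\pi$. The convolution $\bar f$ of $\tilde f$ with the density of $\sigma W$ satisfies $\bar f\le f$. Draw $\xi$ from $\tilde f/(1-\pi)$ when $R=0$, and from $(f-\bar f)/\pi$ when $R=1$. $\square$

**Lemma 4.** *Let $W\in\mathbb R^n$ have independent coordinates with density $\varphi^2$. Let $D$ be an $n\times m$ matrix, and let $Z,Z'\in\mathbb R^m$ be independent of $W$ with finite moments. The squared Hellinger distance between $W+DZ$ and $W+DZ'$ is at most*
$$C_{K,m}(1+\|D\|)^{2K}\Big(\sum_{j=1}^{K-1}\big|\mathbb EZ^{\otimes j}-\mathbb EZ'^{\otimes j}\big|^2+\mathbb E|Z|^{2K}+\mathbb E|Z'|^{2K}\Big).$$

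*Proof.* Put $\alpha=1+\|D\|$, $\mathcal E=\alpha^{2K}(\mathbb E|Z|^{2K}+\mathbb E|Z'|^{2K})$ and $\Phi(w)=\prod_i\varphi(w_i)$. On the open cube, define
$$q_j(w,z)=\frac{1}{j!\,\Phi(w)}\,\partial_t^j\Phi(w-tDz)\big|_{t=0}.$$
This is a homogeneous polynomial of degree $j$ in $z$. Extend $\Phi q_j$ by zero outside the cube.

For $j\geq1$, $q_j$ is a fixed linear combination of products $U_{i_1}\cdots U_{i_l}$ with $i_1+\dots+i_l=j$, where
$$U_i=\sum_v(-(Dz)_v)^i(\log\varphi)^{(i)}(w_v).$$
At $w=W$, the summands of $U_1$ are independent and centered. Using (2) for $i=1$ and the triangle inequality for $i\ge2$, we get $\|U_i\|_p\le C|Dz|^i$. Hölder's inequality then gives, independently of $n$,
$$\|q_j(W,z)\|_p\le C_{j,p}(\alpha|z|)^j.\tag{4}$$

Put $q=\sum_{j<K}q_j$. Taylor's formula with integral remainder, translation invariance and (4) show that
$$\|\Phi(\cdot-Dz)-\Phi\,q(\cdot,z)\|_{L^2(dw)}\le C(\alpha|z|)^K.$$
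The square root of the density of $W+DZ$ is $(\mathbb E\,\Phi(w-DZ)^2)^{1/2}$. By the reverse triangle inequality, its squared $L^2(dw)$ distance from $\Phi(w)t(w)$ is at most $C\mathcal E$, where $t(w)=\|q(w,Z)\|_2$. Define $t'$ likewise from $Z'$. It remains to bound $\mathbb E(t(W)-t'(W))^2$, which is zero if $K=1$.

For $K\ge2$, let
$$\eta(w)=\max_{1\le j<K}\max\big(\|q_j(w,Z)\|_2,\|q_j(w,Z')\|_2\big)^{1/j}.$$
Jensen's inequality and (4) give $\mathbb E\,\eta(W)^{2K}\le C\mathcal E$. Both $|t-1|$ and $|t'-1|$ are at most $\sum_{j=1}^{K-1}\eta^j$. Where $\eta\ge1/3$, this gives $|t-t'|\le C\eta^K$. Elsewhere $t+t'\ge1$, so
$$|t-t'|\le|t^2-t'^2|\le\sum_{j=1}^{K-1}\big|\mathbb E\,\bar q_j(w,Z)-\mathbb E\,\bar q_j(w,Z')\big|+C\eta^K,$$
where $\bar q_j=\sum_{i=0}^jq_iq_{j-i}$.

The polynomial $\bar q_j(w,\cdot)$ is homogeneous of degree $j$. Its coefficients are fixed linear combinations of its values at finitely many points. By (4), they have $L^2$ norm at most $C\alpha^j$ at $w=W$. The $j$-th summand above thus has $L^2$ norm at most $C\alpha^j|\mathbb EZ^{\otimes j}-\mathbb EZ'^{\otimes j}|$. $\square$

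### C.2 Proof of Theorem 1 and Corollary 1

*Proof.* (i) *Upper bound.* Take $\pi$ from Lemma 2 and represent the body noises independently as in Lemma 3. Call $v$ rigid when $R_v=1$, and let $J$ project onto the other coordinates. Put $Z=\Gamma^{1/2}\mathbf L$ and $D=\sigma^{-1}d'\circ\Gamma^{-1/2}$. Outside $F$,
$$\mathbf Y=\Lambda_0\mathbf X+A\xi+\sigma AJ(W+DZ).$$

Reveal $(\xi,R)$, which can only increase $H^2$. The triple $(\mathbf X,\xi,R)$ has the same law under both hypotheses. So $H^2$ is at most the average conditional squared Hellinger distance given this triple.

On $F$, bound that distance by 2. Outside $F$, use data processing and Lemma 4 with the two conditional laws of $Z$ given $\mathbf X$. The matrix $D$ is independent of $\mathbf X$. Applying Lemma 2 to the columns of $\Gamma^{-1/2}$ gives $\mathbb E(1+\|D\|)^{2K}\le C$. Since $\mathbb E|Z|^{2K}\le C\|\Gamma\|^K$ under both laws and $\Pr(F)\le m\|\Gamma\|^K$, the upper bound follows.

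(ii) *Lower bound.* Each coordinate of $\zeta$ is a unit-norm combination of body noises, so (2) bounds its moments uniformly. As $\Gamma$ is bounded, the same holds for $\Gamma^{1/2}\mathbf S=Z+\zeta$.

On polynomials of degree below $K$, the map $f\mapsto\mathbb Ef(\cdot+\zeta)$ is unitriangular with bounded entries. Each monomial $f$ of degree $j<K$ therefore has a preimage $f^*$ with bounded coefficients.

Let $g(\mathbf X)$ be an entry of $(\Gamma^{1/2})^{\otimes j}\mu_j(\mathbf X)$ corresponding to $f$. Consider the statistic $T=g(\mathbf X)f^*(\Gamma^{1/2}\mathbf S)$. Then $\mathbb E_PT-\mathbb E_QT=\mathbb Eg^2$. Under either law,
$$\mathbb ET^2\le C\|g\|_4^2\le C'\,\mathbb Eg^2,$$
because $g$ lies in the fixed finite-dimensional span of the entries of $\mu_j$. Cauchy–Schwarz gives
$$(\mathbb E_PT-\mathbb E_QT)^2\le2H^2(\mathbb E_PT^2+\mathbb E_QT^2).$$
Hence $\mathbb Eg^2\le CH^2$. Summing over entries and degrees proves the theorem.

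(iii) *Corollary.* For $k\ge1$, taking $K=k$ gives $H^2\le C\lambda_{\max}(\Gamma)^k$. Taking $K=k+1$ gives $H^2\ge cI_k\ge c'\lambda_{\min}(\Gamma)^k$. For $k=0$, the marginal of $\mathbf X$ bounds $H^2$ below by a constant. $\square$

### C.3 Proof of Theorem 2

*Proof.* Primes refer to a second core model $Q$. The *row* of a noise is its row in $M^{-1}$. A row belonging to a unit is nonzero on that unit and vanishes outside the unit and its parents.

(i) *Matching rows.* Suppose that $k(P,Q)\ge3$. All joint moments with at most two latent factors agree, and hence so do the corresponding cumulants. In particular, the covariances agree. By faithfulness, $\mathcal G$ and $\mathcal G'$ are Markov equivalent. Also, $O=M^{-1}M'$ is orthogonal.

Write $m_v$ for the columns of $M$. For $r\ge3$ and a vector $s$ indexed by the core,
$$\Psi_{r,s}:=\mathrm{cum}(\mathbf V_0,\mathbf V_0,s^{\mathsf T}\mathbf V_0,\dots,s^{\mathsf T}\mathbf V_0)=MD_{r,s}M^{\mathsf T},\tag{5}$$
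where $D_{r,s}=\mathrm{diag}\big(\kappa_r(\varepsilon_v)(m_v^{\mathsf T}s)^{r-2}\big)$.

If $s$ is supported on $\mathbf X$, then $\Psi_{r,s}=\Psi'_{r,s}$, so $D_{r,s}O=OD'_{r,s}$. Thus $O_{vw}\ne0$ only if $\varepsilon_v$ and $\varepsilon'_w$ have the same signature. From $M^{-1}=OM'^{-1}$ and $M'^{-1}=O^{\mathsf T}M^{-1}$, we conclude:

$(\ast)$ *The rows with any given signature span the same space under $P$ and $Q$.*

(ii) *Part a.).* A non-Gaussian law with finite moments has a nonzero cumulant of some order at least three, because the Gaussian law is determined by its moments. A signature therefore shows whether the noise has a nonzero effect on a given $X_i$. By $(\ast)$, the rows of the noises affecting $X_i$ span the same space in both models.

The units on which this space is not identically zero are exactly $X_i$ and its ancestors. Indeed, its rows are supported on those units. Conversely, a proper ancestor $\mathcal U_j$ has nonzero partial covariance with $X_i$ given $\mathrm{Pa}(j)$, by faithfulness. That partial covariance is $M_{X_i,\mathcal U_j}T_j^{\mathsf T}$, so some noise of $\mathcal U_j$ affects $X_i$.

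Hence $X_i$ has the same ancestors in both DAGs. Their skeletons agree, so all edges at $X_i$ agree.

(iii) *Rows determine parents.* Let $\mathbb S$ be a set of units closed under taking parents in $\mathcal G$. Suppose that each $P$-row belonging to $\mathbb S$ is proportional to a $Q$-row. We claim that the units in $\mathbb S$ have the same parents in both DAGs.

If a $P$-row of unit $i$ matches a $Q$-row of unit $i'$, it is nonzero on unit $i'$. So $i'=i$ or $i'\in\mathrm{Pa}_{\mathcal G}(i)$. The matching is injective, hence bijective on the rows belonging to $\mathbb S$. Number the units in a topological order of $\mathcal G$. Then $i'\le i$ for every row, while the sums of $i$ and $i'$ over all these rows coincide. Therefore $i'=i$ throughout.

The rows of unit $i$ thus span the same space in both models. Normalizing their block on $\mathcal U_i$ to the identity gives $\Theta_{ij}=\Theta'_{ij}$ for all $j$. By faithfulness, the nonzero blocks are exactly the parents.

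(iv) *Settled edges.* Suppose that $P$ has no ties and $k(P,Q)\ge3$. Unanchored noises have zero signature, so no other noise of $P$ shares the signature of an anchored noise. By $(\ast)$ and (iii), anchored units have the same parents in both models. Together with Markov equivalence, this shows that $\mathcal G'$ contains every settled edge.

(v) *Free edges.* Let $\mathcal G'$ be a DAG as in Definition 5 that lacks $e$. Let $\Sigma$ be the covariance of $P$. Keep the equations of all anchored units. For each other unit, use its linear regression on its $\mathcal G'$-parents under $\Sigma$. Take $T_i'$ to be a triangular square root of the residual covariance, and reuse the original noise laws.

The Gaussian law with covariance $\Sigma$ factorizes over $\mathcal G'$. The resulting model $Q$ therefore has covariance $\Sigma$ and is faithful.

Let $\mathbf V_a$ collect the anchored variables. Its law is the same in both models, and it includes $\mathbf X$. In each model,
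$$\mathbf V_0=\Pi\,\mathbf V_a+\mathbf E,$$
where $\mathbf E$ is linear in the unanchored noises and independent of $\mathbf V_a$. Both $\Pi$ and the covariance of $\mathbf E$ are determined by $\Sigma$.

Under the hypothesis of c.), the cumulants of $\mathbf E$ of orders $3,\dots,r-1$ vanish. The conditional moments of $\mathbf L$ below order $r$ therefore agree, so $k(P,Q)\ge r$. For $r=3$ the hypothesis is empty, which together with (iv) proves b.).

(vi) *Equality in c.).* Suppose that $k(P,Q)>r$. The anchored rows match as in (iv). Moreover, $\Psi_{r,s}=\Psi'_{r,s}$ now holds for every $s$.

For unanchored $v$, the polynomial $\kappa_r(\varepsilon_v)(m_v^{\mathsf T}s)^{r-2}$ is nonzero. It differs from the polynomial of every other noise, since the columns of $M$ are linearly independent. The argument of (i) therefore matches these rows too. By (iii), $\mathcal G'=\mathcal G$. Hence $k_P(e)\le r$. $\square$

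*Ties are exceptional.* For an anchored noise $v$, the vector $a_v$ is a nonzero polynomial function of the coefficients, so it is nonzero almost everywhere. Rescaling the corresponding column of $T_i$ rescales $a_v$ and leaves all other $a_w$ unchanged. A tie with a given $w$ holds for at most two values of the scale. By Fubini's theorem, ties form a null set.

### C.4 Proof of Proposition 1

*Proof.* Put $\gamma=\lambda_{\min}(\Gamma)\le\Delta^4$. The vector $(\mathbf X,\sqrt\gamma\,\mathbf S)$ has uniformly bounded moments, so its plug-in cumulants have error $O_P(N^{-1/2})$. Each cumulant used by the algorithm has at most two arguments from $\mathbf S$. Undoing the scaling gives errors $O_P(\tau)$.

Since $\zeta$ is independent of the core, it contributes nothing to a cumulant having an argument $s^{\mathsf T}\mathbf X$. By (5),
$$\hat\Sigma^{-1}\hat\Psi=M^{-\mathsf T}D_{r,s}M^{\mathsf T}+O_P(\tau).$$
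The limit is diagonalizable. Its nonzero eigenvalues are simple, and their eigenvectors are the transposed anchored rows. All eigenvalues, and these eigenvectors, are perturbed by $O_P(\tau)$. Step 3 therefore finds the supports of the anchored rows with probability tending to one.

A remaining unit is met by all its own rows. It is met by another remaining row exactly when it has a remaining child. Step 4 thus removes a sink and reads off its parents at each iteration. $\square$

### C.5 Proofs for Section 4

*Strength of a tree.* Take $u=1$. By uniqueness and symmetry, the minimizer in Lemma 1 has a common value $d_j$ of $\nabla x$ at depth $j$. We minimize $\sum_j\nu^jd_j^2$ subject to $\sum_j\rho^{-j}d_j=1$. Cauchy–Schwarz gives (1).

Keeping $n_0\geq1$ leaves and their ancestors gives another bounded hierarchy. Its strength is at least that of one path, which is at least $(1-\rho^2)\rho^{2\ell}$. Placing the whole shift on the leaves bounds it above by $n_0\rho^{2\ell}$. It remains to find the exponents.

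*Case 1.* A model $X\to L$ with the same law of $X$ has $k\ge1$. In every alternative, $\mathbb E[L\mid X]$ is linear. Under $P$, write $X=a_1\varepsilon_1+a_2\varepsilon_2$, with $L$ proportional to $\varepsilon_1$. If some alternative had $k\ge2$, then $\mathbb E[\varepsilon_1\mid X]=\beta X$ with $\beta=a_1/(a_1^2+a_2^2)$. This gives $\mathrm{cum}(\varepsilon_1-\beta X,X,\dots,X)=0$ at every order. Expanding yields $\kappa_r(\varepsilon_1)a_1^{r-2}=\kappa_r(\varepsilon_2)a_2^{r-2}$ for all $r\ge3$, which is a tie. So the exponent is 1.

*Case 2.* By symmetry, $\mathbb E[L\mid X]=X/2$. The reversed model $L=X/2+\varepsilon'$, with the same law of $X$, has $k\ge2$. Theorem 2 a.) gives equality.

*Case 3.* Distinct gamma shapes give distinct nonzero third cumulants, so there are no ties and the exponent is at most 2. Let $\psi_1,\psi_2,\psi_3$ be the log-characteristic functions of the noises of $L_1,L_2,X$. By infinite divisibility, there are independent $E_1,E_2,E_3$ with log-characteristic functions
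$$\tfrac14(2\psi_1+\psi_2),\qquad\tfrac14(\psi_1+\psi_2),\qquad\tfrac14\psi_1+\tfrac12\psi_2+\psi_3 .$$
Define $Q$ by
$$L_2=4E_2,\qquad L_1=-L_2+4E_1,\qquad X=\tfrac14L_1+\tfrac12L_2+E_3=E_1+E_2+E_3.$$
The covariance of $(L_1,L_2,X)$ has rows $(20,-8,1)$, $(-8,8,2)$ and $(1,2,3)$. No partial covariance vanishes, so $Q$ is faithful to its complete DAG, which reverses the edge.

The law of $X$ is the same in both models. In both, $i\,\mathbb E[L_je^{isX}]/\mathbb Ee^{isX}$ equals $\psi_1'(s)$ for $j=1$ and $\psi_1'(s)+\psi_2'(s)$ for $j=2$. The conditional means therefore agree, and $k(P,Q)\ge2$.

*Cases 4 and 5.* The edge is free. The only possible anchored noise is that of $X$, so there are no ties. Theorem 2 c.) gives exponent $r$. $\square$
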